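\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact leverage score sampling on Kronecker lower subsets\\
is as accurate as Gaussian sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact leverage score distribution of a lower column subset of a Kronecker product is cheap to sample from, but the general guarantees for the resulting sketch require on the order of $N\log N$ rows for $N$ columns. We determine the asymptotic error when the number $K$ of independently sampled rows is any fixed multiple of $N$ greater than one. Suppose that the factors are regular and that the lower set contains no large box of low dimension. Then the smallest singular value of the sketched orthonormal basis is $1-\sqrt{N/K}+o(1)$. Outside an event of vanishing probability, the mean squared residual is $K/(K-N)+o(1)$ times the optimum, for every right-hand side. These are the values for a dense Gaussian sketch, and no distribution for independent row sampling has a smaller worst-case error. For Legendre polynomials the result covers every lower set with univariate degrees $N^{o(1/\log\log N)}$, as well as total degree sets of any order in dimension $D\gg\log\log N$.
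\end{abstract}

\noindent\textbf{Keywords:} Leverage score sampling, Kronecker product, Lower sets, Least squares, Smallest singular value

\section{Introduction}

Let $A\in\R^{M\times N}$ have full column rank and let $b\in\R^M$. A sketch $S\in\R^{K\times M}$ replaces the first of the following problems by the second:
\[
x^*=\argmin_x\|Ax-b\|,\qquad \tilde x=\argmin_x\|SAx-Sb\|.
\]
If $S$ has independent standard Gaussian entries, the cost of this replacement is known exactly \cite{BP,EW}:
\begin{equation}\label{eq:gauss}
\E\|A\tilde x-b\|^2=\Big(1+\frac{N}{K-N-1}\Big)\|Ax^*-b\|^2 .
\end{equation}
A Gaussian sketch, however, reads all of $b$. Leverage score sampling reads only $K$ entries, but its general guarantee is weaker: a factor $1+\epsilon$ is obtained with $K=O(N\log N+N/\epsilon)$ rows (see \cite{DMM,CM,CP}). The logarithm cannot be removed for all matrices, as the identity matrix shows.

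Malik, Xu, Cheng, Becker, Doostan and Narayan \cite{M} gave a fast exact leverage score sampler for lower column subsets of Kronecker products, which are the design matrices of multivariate polynomial approximation. Their experiments use $K=4N$ rows, a size about which the general guarantee says nothing. This raises a question. \emph{On these matrices, what is the error of exact leverage score sampling when $K$ is proportional to $N$?} We show that in high dimension it is asymptotically the Gaussian error \eqref{eq:gauss}. At $K=4N$ the limiting factor is $4/3$.

\subsection{Contributions}
\begin{itemize}
\item For every ratio $K/N\to\gamma>1$ we find the limits of the smallest singular value and of the least squares error (Theorem~\ref{thm:main}). They do not depend on the factors, the lower set or $b$, and the factors may have unboundedly many columns. The error is optimal among all independent row samplers (Proposition~\ref{prop:opt}).
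\item We derive these limits for general matrices from a single fourth moment condition (Theorem~\ref{thm:general}), and we verify that condition on lower sets with constants that do not depend on the degrees (Proposition~\ref{prop:eta}).
\item For a fixed factor, we give a necessary and sufficient condition for the limits to hold along every growing sequence of lower sets (Corollary~\ref{cor:fixed}).
\end{itemize}

\subsection{Related Work}

\paragraph{Sampling with linearly many rows}
Chen and Price \cite{CP} and Dolbeault and Chkifa \cite{DC} remove the logarithm for arbitrary matrices by choosing rows sequentially, with a distribution that is updated after every draw. We keep the independent sampler of \cite{M} unchanged, and we obtain an asymptotic equality.

\paragraph{Precise analyses of sketching}
Dobriban and Liu \cite{DL} compute limits for several sketches, treating leverage score sampling under a random model for $A$. Derezi\'nski \cite{De} obtains Gaussian behavior for sparse sketches in which each row mixes many rows of $A$. Niu et al.\ \cite{Niu} find the factor $K/(K-N)$ in the inversion bias of leverage score sampling, assuming $K\gtrsim N\log N$. Here $A$ and $b$ are deterministic and $K/N$ is bounded.

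\paragraph{Random tensor models}
The Marchenko--Pastur law is known for several models of tensor-valued rows \cite{BVZ,Ya,Yu,ChM}. Such a law describes the bulk of the spectrum, and does not exclude the single small eigenvalue that would spoil a least squares solution. Kogan, Nandy and Huang \cite{KNH} treat extreme eigenvalues for tensor features of fixed degree. Chafa\"i and Tikhomirov \cite{CT} obtain the sharp lower edge when projections of the rows concentrate. That hypothesis fails here. For a sampled unit row $u$ of a Kronecker power, the law of $u^\top(X\otimes I\otimes\dots\otimes I)u$ does not depend on the number of factors.

\paragraph{Techniques}
Our moving barrier descends from Batson, Spielman and Srivastava \cite{BSS} and its random versions \cite{SV,CT}. In place of the trace of the resolvent, we follow its image under a positive linear map. Leave-one-out resolvent calculations \cite{BS} and tensorization by Minkowski's inequality \cite{OD} are standard. The last bound in \eqref{eq:dp} is a case of data processing for the sandwiched R\'enyi divergence of order two \cite{ML}, and Lemma~\ref{lem:one} is a strict form of it. The lower bound adapts an argument of Mourtada \cite{Mo}.

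\section{Preliminaries}

\subsection{Leverage Score Sampling}\label{ssec:lev}

Assume that $A$ has no zero row. Let $Q\in\R^{M\times N}$ be an orthonormal basis of its range, with rows $q_m^\top$. The leverage scores are $\tau_m=\|q_m\|^2$. We draw $m_1,\dots,m_K$ independently with $\Pb[m_i=m]=\tau_m/N$, and the $i$th row of $S$ is $(K\tau_{m_i}/N)^{-1/2}e_{m_i}^\top$. Put
\[
u_i=q_{m_i}/\sqrt{\tau_{m_i}},\qquad G_t=\sum_{i\le t}u_iu_i^\top,\qquad\text{so that}\quad (SQ)^\top SQ=\frac NK G_K .
\]
We write $u$ for an independent copy of $u_1$. It satisfies $\|u\|=1$ and $\E uu^\top=I/N$. Expectation given the first $t$ samples is denoted by $\E_t$.

\begin{definition}[Fourth Moment Parameter]
Let
\[
\eta(A)=\max_{\|v\|=1}\sum_m\frac{\ip{q_m}{v}^4}{\tau_m}=\max_{\|v\|=1}N\,\E\ip uv^4 .
\]
\end{definition}

We have $1/N\le\eta\le1$ by the Cauchy--Schwarz inequality, and $\tau_m\le\eta$ by taking $v$ parallel to $q_m$. Moreover, $\eta=1$ exactly when some unit vector is parallel or orthogonal to each $q_m$. For symmetric $X$ define
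\[
\Phi(X)=N\,\E\big[(u^\top Xu)\,uu^\top\big].
\]
This linear map preserves the semidefinite order and the trace, and $\Phi(I)=I$. By Cauchy--Schwarz,
\begin{equation}\label{eq:phi}
\Phi(vv^\top)\preceq\eta\|v\|^2I .
\end{equation}

\subsection{Lower Column Subsets and Regular Factors}

Let $A^{(d)}\in\R^{M_d\times N_d}$, $1\le d\le D$, have full column rank and thin QR factors $Q^{(d)}$. A nonempty set $\J\subseteq\prod_d[N_d]$ is \emph{lower} if $\alpha\in\J$ and $1\le\beta\le\alpha$ imply $\beta\in\J$. We consider
\begin{equation}\label{eq:A}
A=\Big(\bigotimes_dA^{(d)}\Big)_{:,\J},\qquad N=|\J| .
\end{equation}
By \cite[Section 3.2]{M}, an orthonormal basis of its range is $Q=(\bigotimes_dQ^{(d)})_{:,\J}$.

We assume that the first column of each factor has no zero entry, as is the case when it represents the constant function. For one factor, with the index $d$ suppressed, set
\[
\mu(y)=Q_{y,1}^2,\qquad \varphi_k(y)=Q_{y,k}/Q_{y,1},\qquad \Kc_j=\sum_{k\le j}\varphi_k^2 .
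\]
The functions $\varphi_1=1,\varphi_2,\dots$ are orthonormal for the probability measure $\mu$. Let $\varphi_\alpha=\bigotimes_d\varphi^{(d)}_{\alpha_d}$ and $\Kc_\J=\sum_{\alpha\in\J}\varphi_\alpha^2\ge1$. With expectation under the product of the measures $\mu$,
\begin{equation}\label{eq:etaJ}
\eta(A)=\max\Big\{\E\frac{f^4}{\Kc_\J}\;:\;f=\sum_{\alpha\in\J}a_\alpha\varphi_\alpha,\ \sum_\alpha a_\alpha^2=1\Big\}.
\end{equation}

\begin{definition}[Regular Factor]
For $B\ge2$, the factor $A^{(d)}$ is \emph{$B$-regular} if
\begin{itemize}
\item[(R1)] $\eta(A^{(d)}_{:,1:j})\le1-1/B$ for $2\le j\le N_d$;
\item[(R2)] $j/B\le\Kc_j(y)\le j^B$ for $1\le j\le N_d$ and all $y$.
\end{itemize}
\end{definition}

Section~\ref{sec:ex} shows that Legendre factors of all degrees are regular with one constant $B$, provided that the quadrature grid is oversampled by a fixed factor.

An index $\alpha\in\J$ spans a box in $\J$ with $\vol(\alpha)=\prod_d\alpha_d$ elements and dimension $|\alpha|_0=\#\{d:\alpha_d>1\}$. The least dimension of a large box is
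\[
\Delta_\delta(\J)=\min\{|\alpha|_0:\alpha\in\J,\ \vol(\alpha)>N^\delta\},\qquad\min\emptyset=\infty .
\]
If $N_d\le n$ for all $d$, then
\begin{equation}\label{eq:Delta}
\Delta_\delta(\J)\ge\delta\log N/\log n .
\end{equation}

\subsection{Probabilistic Tools}

The Efron--Stein inequality states that $\Var Z\le\sum_i\E(Z-Z_i)^2$ for a function $Z$ of independent samples, whenever $Z_i$ does not depend on sample $i$.

We use the matrix Freedman inequality \cite{Tr} in the following form. If $Y_i$ are adapted $N\times N$ matrices with $0\preceq Y_i\preceq UI$ and $\sum_i\E_{i-1}Y_i\preceq VI$, then
\begin{equation}\label{eq:freed}
\Pb\Big[\max_t\Big\|\sum_{i\le t}(Y_i-\E_{i-1}Y_i)\Big\|\ge x\Big]\le2N\exp\Big(-\frac{x^2}{2U(V+x)}\Big).
\end{equation}
Indeed, the increments have norm at most $U$, and the predictable quadratic variation has norm at most $UV$.

Let $\nu_s$, $s\ge0$, be the Marchenko--Pastur law with mean and variance $s$ \cite{BS}. The minimum of its support is $e_s=(\sqrt s-1)_+^2$. Its Stieltjes transform $\omega_s(z)=\int(x-z)^{-1}d\nu_s(x)$ is an increasing bijection from $(-\infty,e_s)$ onto $\{\omega>0:s\omega^2<(1+\omega)^2\}$, with inverse
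\begin{equation}\label{eq:mp}
z=\frac s{1+\omega}-\frac1\omega .
\end{equation}
In particular, $\omega_\gamma(0)=1/(\gamma-1)$ for $\gamma>1$.

\section{Our Contribution: The Sharp Error of Leverage Score Sampling on Kronecker Lower Subsets}

All limits are taken along a sequence of problems with $N\to\infty$ and $K/N\to\gamma\in(1,\infty)$. The factors, their number, the set $\J$ and the vector $b$ may all vary along the sequence.

\subsection{Error Guarantees}

\begin{theorem}[Gaussian Accuracy on Lower Subsets]\label{thm:main}
For every $B\ge2$ there is $\delta>0$ with the following property. Let $A$ be as in \eqref{eq:A}, with $B$-regular factors and $\Delta_\delta(\J)/\log\log N\to\infty$. Then:
\begin{enumerate}
\item[(a)] $\sigma_{\min}(SQ)\to1-\gamma^{-1/2}$ in probability.
\item[(b)] There are events $\Omega$, determined by the sampled rows, such that $\Pb[\Omega]\to1$, the matrix $SA$ has rank $N$ on $\Omega$, and, uniformly over $b$ outside the range of $A$,
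\[
\frac{\E\big[\|A\tilde x-b\|^2\mid\Omega\big]}{\|Ax^*-b\|^2}\longrightarrow\frac\gamma{\gamma-1}.
\]
\item[(c)] If the residual $r=b-Ax^*\neq0$ satisfies $\sum_mr_m^4/\tau_m=o(\|r\|^4)$, then $\|A\tilde x-b\|^2/\|r\|^2\to\gamma/(\gamma-1)$ in probability.
\end{enumerate}
\end{theorem}

Thus any fixed amount of oversampling gives a stable problem, and for fixed $\epsilon$ the factor $1+\epsilon$ in (b) is reached at $K\sim(1+1/\epsilon)N$. The theorem follows at once from the next two results.

\begin{proposition}[Fourth Moments on Lower Subsets]\label{prop:eta}
For every $B\ge2$ there are $\delta,\theta\in(0,1)$ such that every matrix \eqref{eq:A} with $B$-regular factors satisfies
\[
\eta(A)\le4\max\{N^{-\delta},\,\theta^{2\Delta_\delta(\J)}\}.
\]
\end{proposition}

\begin{theorem}[General Matrices]\label{thm:general}
Conclusions (a)--(c) hold for any sequence of matrices with full column rank and no zero rows such that
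\begin{equation}\label{eq:H}
\eta(A)(\log N)^k\to0\quad\text{for every fixed }k .
\end{equation}
\end{theorem}

The constant in (b) cannot be improved by changing the sampling distribution or the weights.

\begin{proposition}[Optimality]\label{prop:opt}
Suppose that $\eta(A)\to0$. Draw $K$ rows independently from any distribution $\pi$ that does not depend on $b$. Let $\tilde x$ be the least squares solution on these rows, with any positive weights determined by the sampled indices. Let $\Omega$ be events determined by these indices, with $\Pb[\Omega]\to1$, on which the sampled rows have rank $N$. Then
\[
\liminf\ \sup_{b\notin\operatorname{range}A}\frac{\E\big[\|A\tilde x-b\|^2\mid\Omega\big]}{\|Ax^*-b\|^2}\ge\frac\gamma{\gamma-1}.
\]
\end{proposition}

\subsection{Proofs}

\subsubsection{Fourth moments on lower subsets}

The slices of a lower set are nested. As a function of one coordinate, $\Kc_\J$ is therefore a combination of the $\varphi_k^2$ with decreasing coefficients. The following lemma uses this to gain a factor $\theta$ on every nonconstant basis function, while losing nothing on the constant.

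\begin{lemma}\label{lem:one}
For every $B\ge2$ there is $\theta\in(0,1)$ such that the following holds for every $B$-regular factor. If $t_1\ge\dots\ge t_n>0$, $w=\sum_{k\le n}t_k\varphi_k^2$ and $f=\sum_{k\le n}a_k\varphi_k$, then
\[
\Big(\E\frac{f^4}w\Big)^{1/2}\le\frac{a_1^2}{\sqrt{t_1}}+\theta\sum_{k\ge2}\frac{a_k^2}{\sqrt{t_k}} .
\]
\end{lemma}

\begin{proof}
We may assume $n\ge2$ and $t_1=1$. Put $\beta_k=a_kt_k^{-1/4}$ and $F(f)=\E[f^4/w]$. Note that $F^{1/4}$ is a norm.

\emph{Step 1: a bound without gain.} Let $c=f^2/w$ and $X_{ij}=\E[c\varphi_i\varphi_j]$. Then $F(f)=\sum_{i,j}a_ia_jX_{ij}$. By Bessel's inequality,
\[
F(f)=\E[c^2w]=\sum_it_i\,\E(c\varphi_i)^2\ge\sum_{i,j}\frac{t_i+t_j}2X_{ij}^2 .
\]
Cauchy--Schwarz applied to the first expression now gives
\begin{equation}\label{eq:dp}
F(f)\le\sum_{i,j}\beta_i^2\beta_j^2h_{ij}\le\|\beta\|^4,\qquad h_{ij}=\frac{2\sqrt{t_it_j}}{t_i+t_j}.
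\end{equation}

\emph{Step 2: a strict bound.} We claim that for $\epsilon\in(0,1]$ there is $\theta_\epsilon\in(0,1)$, depending only on $B$ and $\epsilon$, such that
\begin{equation}\label{eq:strict}
F(f)\le\theta_\epsilon^2\|\beta\|^4\qquad\text{if }a_1=0\text{ or }t_2\ge\epsilon .
\end{equation}
Let $\|\beta\|=1$, and fix $\rho>1$ with $\kappa=\rho^2(1-\epsilon/B)<1$. By \eqref{eq:dp}, some $i$ with $\beta_i\ne0$ satisfies $\sum_j\beta_j^2(1-h_{ij})\le1-F(f)$. Let $\mathcal I=\{j:1/\rho\le t_j/t_i\le\rho\}$, and let $f_{\mathcal I}$ be the part of $f$ with indices in $\mathcal I$. Then
\[
\sum_{j\notin\mathcal I}\beta_j^2\le\frac{1-F(f)}{c_\rho},\qquad c_\rho=1-\frac{2\sqrt\rho}{1+\rho}>0 .
\]
If $j=\max\mathcal I\ge2$, then $w\ge t_j\Kc_j$ and $\E f_{\mathcal I}^2\le\rho\sqrt{t_j}$, so (R1) gives $F(f_{\mathcal I})\le\rho^2(1-1/B)\le\kappa$. Otherwise $\mathcal I=\{1\}$, so $a_1\ne0$ and hence $t_2\ge\epsilon$. Then $w\ge(1-\epsilon)+\epsilon\Kc_2$, and convexity and (R1) give
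\[
F(f_{\mathcal I})\le\E[1/w]\le1-\epsilon+\epsilon\,\E[1/\Kc_2]\le1-\epsilon/B\le\kappa .
\]
In both cases the triangle inequality and \eqref{eq:dp} yield
\[
F(f)^{1/4}\le\kappa^{1/4}+\big((1-F(f))/c_\rho\big)^{1/2}.
\]
This keeps $F(f)$ away from $1$ and proves \eqref{eq:strict}.

\emph{Step 3: small $t_2$.} Suppose that $t_2<\epsilon$. Write $f=a+g$ with $a=a_1$, and put $s^2=\sum_{k\ge2}\beta_k^2$. Then $\E g=0$, $\E g^2\le\sqrt\epsilon\,s^2$ and $F(g)\le\theta_1^2s^4$. Since $w\ge1$ and $a^4+4a^3g\ge-4a^2g^2$,
\[
\E\frac{a^4+4a^3g}w=a^4-\E\big[(1-1/w)(a^4+4a^3g)\big]\le a^4+4a^2\E g^2 .
\]
For $\zeta>0$ we also have $4ag^3\le4a^2g^2/\zeta+\zeta g^4$. Expanding $(a+g)^4$, we obtain
\[
F(f)\le a^4+(10+4/\zeta)\sqrt\epsilon\,a^2s^2+(1+\zeta)\theta_1^2s^4 .
\]
Choose $\zeta$ so that $\theta'=\theta_1\sqrt{1+\zeta}<1$, and then $\epsilon$ so that $(10+4/\zeta)\sqrt\epsilon\le2\theta'$. This gives $F(f)\le(a^2+\theta's^2)^2$. The case $t_2\ge\epsilon$ is covered by \eqref{eq:strict}, so $\theta=\max\{\theta',\theta_\epsilon\}$ works.
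\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eta}]
Let $f=\sum_{\alpha\in\J}a_\alpha\varphi_\alpha$ and $c=B^{-2}(2B)^{-B}$. We prove by induction on $D$ that
\begin{align}
\big(\E[f^4/\Kc_\J]\big)^{1/2}&\le\sum_\alpha\theta^{|\alpha|_0}a_\alpha^2,\label{eq:i1}\\
\|f\|_{L^8}^2&\le\sum_\alpha\vol(\alpha)^{B+5}a_\alpha^2,\label{eq:i2}\\
\E[1/\Kc_\J]&\le|\J|^{-c}.\label{eq:i3}
\end{align}
All three are trivial for $D=0$. Write a point as $(x,y)$, where $y$ is the last coordinate, and let $\J_1\supseteq\dots\supseteq\J_n$ be the nonempty slices $\J_k=\{\alpha':(\alpha',k)\in\J\}$. They are lower sets, and
\[
f=\sum_kf_k(x)\varphi_k(y),\qquad\Kc_\J=\sum_k\Kc_{\J_k}(x)\varphi_k(y)^2 .
\]

For \eqref{eq:i1}, apply Lemma~\ref{lem:one} at fixed $x$ with $t_k=\Kc_{\J_k}(x)$. Then use the triangle inequality in $L^2$ in the variable $x$, and the induction hypothesis for each $f_k$.

For \eqref{eq:i2}, let $g=\sum_{k\ge2}a_k\varphi_k(y)$ and $s=\|g\|_\infty$. By (R2), $|\varphi_k|\le k^{B/2}$, so Cauchy--Schwarz gives $s^2\le\sum_{k\ge2}k^{B+2}a_k^2$. Since $\E g=0$, convexity gives
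\[
\E(a_1+g)^8\le\tfrac12\big((a_1+s)^8+(a_1-s)^8\big)\le(a_1^2+7s^2)^4\le\Big(\sum_kk^{B+5}a_k^2\Big)^4 .
\]
Apply this with $a_k=f_k(x)$, and use the triangle inequality in $L^4$ and the induction hypothesis.

For \eqref{eq:i3}, the map $(z_k)\mapsto(\sum_k\varphi_k(y)^2/z_k)^{-1}$ is concave and nondecreasing on positive vectors. Put $r_k=|\J_k|/|\J_1|\le1$ and $r_{n+1}=0$. Jensen's inequality in $x$, the induction hypothesis and $r_k^c\ge r_k$ give
\[
\E[1/\Kc_\J]\le|\J_1|^{-c}\,\E[1/W],\qquad W=\sum_kr_k\varphi_k^2=\sum_j(r_j-r_{j+1})\Kc_j .
\]
It remains to show that $\E[1/W]\le(1+s)^{-c}$, where now $s=\sum_{k\ge2}r_k$. We may assume $s>0$. If $1+s\ge B^2$, then (R2) gives $W\ge(1+s)/B\ge(1+s)^{1/2}$, which suffices.

Suppose that $1+s<B^2$. The function $W$ is a convex combination of the functions $1+sZ_j$, $j\ge2$, where $Z_j=(\Kc_j-1)/(j-1)$ has mean one. By (R2), $Z_j\ge1/(2B)$ if $j\ge2B$, and $Z_j\le(2B)^B$ otherwise. In either case $\E\min\{Z_j,1\}\ge(2B)^{-B}$. Therefore
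\[
\E\frac1{1+sZ_j}\le1-\frac{s\,\E\min\{Z_j,1\}}{1+s}\le1-cs\le(1+s)^{-c},
\]
and convexity of $z\mapsto1/z$ completes the induction.

Finally, put $\delta=c/(8(B+5))$. Write $f=f'+f''$, where $f'$ contains the indices with $\vol(\alpha)\le N^\delta$. Since $\Kc_\J\ge1$, \eqref{eq:i2} and \eqref{eq:i3} give
\[
\E[f'^4/\Kc_\J]\le\|f'\|_{L^8}^4\big(\E\Kc_\J^{-2}\big)^{1/2}\le N^{2\delta(B+5)-c/2}\|f'\|_{L^2}^4\le N^{-\delta}\|f'\|_{L^2}^4 .
\]
By \eqref{eq:i1}, $\E[f''^4/\Kc_\J]\le\theta^{2\Delta_\delta(\J)}\|f''\|_{L^2}^4$. The result follows from \eqref{eq:etaJ}, the triangle inequality and $(\|f'\|_{L^2}+\|f''\|_{L^2})^4\le4\|f\|_{L^2}^4$.
\end{proof}

\subsubsection{The regularized resolvent}

We now assume \eqref{eq:H} and take $N$ sufficiently large. The constants $C$ may depend on $\gamma$ and on other fixed parameters. ``With high probability'' means with probability tending to one.

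\begin{lemma}\label{lem:res}
Let $R=(G_t+\lambda I)^{-1}$ and $\omega=\omega_{t/N}(-\lambda)$. Uniformly over $0\le t\le K$, unit vectors $v$, and $\lambda$ in a fixed compact subset of $(0,\infty)$,
\[
\E(v^\top Rv-\omega)^2\le C\eta,\qquad
\Pb\big[\|\Phi(R)-\omega I\|>2\eta^{1/4}\big]\le2N\exp(-\eta^{-1/2}/C).
\]
\end{lemma}

\begin{proof}
Let $R^{(i)}$ be the resolvent with sample $i$ omitted. By the Sherman--Morrison formula,
\[
R^{(i)}-R=\frac{R^{(i)}u_iu_i^\top R^{(i)}}{1+u_i^\top R^{(i)}u_i}.
\]
This matrix is positive semidefinite of rank one. Its norm is at most $1/\lambda$, and its mean over $u_i$ is at most $I/(N\lambda^2)$. Efron--Stein gives
\begin{equation}\label{eq:var}
\Var(v^\top Rv)\le\sum_i\E\ip{R^{(i)}v}{u_i}^4\le C\eta .
\end{equation}
Put $\bar R=\E R$ and $Y_i=\E_i\Phi(R^{(i)}-R)$. Then $\Phi(\bar R)-\Phi(R)=\sum_i(Y_i-\E_{i-1}Y_i)$. By \eqref{eq:phi}, inequality \eqref{eq:freed} applies with $U=\eta/\lambda$, $V=C$ and $x=\eta^{1/4}$. Both claims will therefore follow from $\|\bar R-\omega I\|\le C\sqrt\eta$.

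Take expectations in $(G_{t+1}+\lambda I)(G_{t+1}+\lambda I)^{-1}=I$. By exchangeability,
\[
I=\lambda\bar R+(t+1)\,\E\frac{uu^\top R}{1+u^\top Ru}+O(1/N),
\]
with errors measured in operator norm. Replace $R$ by $\bar R$ in the denominator. Tested against unit vectors $v,v'$, the change is at most
\[
(t+1)\big(\E\ip u{Rv'}^2\big)^{1/2}\Big(\E\big[\ip uv^2\,(u^\top(R-\bar R)u)^2\big]\Big)^{1/2}\le C\sqrt\eta,
\]
where \eqref{eq:var} is used conditionally on $u$. With $s=t/N$, it follows that
\[
\bar R=(\lambda I+sH)^{-1}+O(\sqrt\eta),\qquad H=N\,\E\frac{uu^\top}{1+u^\top\bar Ru}.
\]
Let $x_-\le x_+$ be the extreme eigenvalues of $\bar R$. Because $\|u\|=1$, we have $I/(1+x_+)\preceq H\preceq I/(1+x_-)$. This step uses that the leverage scores are exact. Hence, for $\psi(x)=(\lambda+s/(1+x))^{-1}$,
\[
x_+\le\psi(x_+)+C\sqrt\eta,\qquad x_-\ge\psi(x_-)-C\sqrt\eta .
\]
The function $\psi$ is concave on $[0,\infty)$, and $\psi(\omega)=\omega$ by \eqref{eq:mp}. So for $x\ge0$ with $x\ne\omega$,
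\[
\frac{x-\psi(x)}{x-\omega}\ge\frac{\psi(0)}\omega\ge\frac\lambda{\lambda+s}.
\]
Thus $x_+\le\omega+C\sqrt\eta$ and $x_-\ge\omega-C\sqrt\eta$.
\end{proof}

\subsubsection{The smallest singular value}

For $P\succ0$ put $v=Pu/\sqrt{1+u^\top Pu}$, so that $(P^{-1}+uu^\top)^{-1}=P-vv^\top$. We have $\|v\|^2\le\|P\|$ and $\E vv^\top\preceq P^2/N$. Furthermore,
\begin{equation}\label{eq:tan}
\Phi(P)\preceq yI\quad\Longrightarrow\quad\E vv^\top\succeq\frac{P^2}{N(1+y)} .
\end{equation}
To see this, multiply the tangent inequality $\frac1{1+g}\ge\frac1{1+y}+\frac{y-g}{(1+y)^2}$, with $g=u^\top Pu$, by $uu^\top$ and take expectations.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
We must show that $\lambda_{\min}(G_K)\to e_\gamma$. By Lemma~\ref{lem:res}, $N^{-1}\tr(G_K+\lambda I)^{-1}\to\omega_\gamma(-\lambda)$ in probability for every $\lambda>0$. The empirical spectral law therefore tends to $\nu_\gamma$, which gives the upper bound.

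For the lower bound, fix $0<a_0<a<1/(\sqrt\gamma-1)$, and then $\gamma'>\gamma$ with $\rho=\gamma'a^2/(1+a)^2<1$. Define the barrier
\[
\ell(s)=\frac s{1+a}-\frac1{a_0},\qquad\ell_t=\ell(t/N).
\]
As $a_0$ and $a$ increase to $1/(\sqrt\gamma-1)$, the value $\ell(\gamma)$ tends to $e_\gamma$. It is thus enough to prove $\lambda_{\min}(G_K)\ge\ell_K$ with high probability.

For $0\le s\le\gamma'$, \eqref{eq:mp} gives $\ell(s)\le s/(1+a_0)-1/a_0<e_s$ and $\omega_s(\ell(s))\le a_0$. By compactness, $e_s-\ell(s)\ge\kappa$ on this interval for some $\kappa>0$. Set
\[
p=\lceil\log N\rceil,\qquad\Lambda=p^2,\qquad\epsilon=p^{-2},
\]
and let $T$ be the first $t\le K$ with $\lambda_{\min}(G_t)<\ell_t+2/\Lambda$, or $\infty$ if there is none. For $t<T$ define
\[
R_t=(G_t-\ell_tI)^{-1},\qquad P_t=(G_t-\ell_{t+1}I)^{-1}.
\]
Then $0\prec R_t\preceq P_t\preceq\Lambda I$ and $P_t-R_t\preceq(\Lambda^2/N)I$. We have $R_0=a_0I$ and $R_{t+1}=P_t-vv^\top$, where $v$ is formed from $P_t$ and $u_{t+1}$ as above. If $T\le K$, this also defines $R_T\succ0$, and $\|R_T\|>\Lambda/2$.

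\emph{Step 1: an upper bound on $\Phi(R_t)$.} We claim that with high probability, for all $t\le K$ with $t<T$,
\begin{equation}\label{eq:up}
\Phi(R_t)\preceq\big(\omega_{t/N}(\ell_t)+\epsilon\big)I .
\end{equation}
Fix $t$, and put $s=t/N$, $\omega=\omega_s(\ell_t)$, $y=\omega+\epsilon\le a$ and $h=1/(N(1+y))$. The auxiliary barrier $z_i=\ell_t-(t-i)h$ satisfies $z_i\le\ell_i$ for $i\le t$. By \eqref{eq:mp} and the choice of $\rho$,
\[
-z_0=\frac1\omega-\frac{s\epsilon}{(1+\omega)(1+y)}\ge\frac1\omega-\frac{\rho\epsilon}{\omega y}\ge\frac1{\omega+\rho\epsilon}.
\]
Define $R_i'$ and $P_i'$ like $R_i$ and $P_i$, with $z$ in place of $\ell$. Then $R_0'\preceq(\omega+\rho\epsilon)I$. For $i<\min\{t,T\}$ we have $0\prec P_i'\preceq\Lambda I$ and $R'_{i+1}=P_i'-v_iv_i^\top$, with $v_i$ formed from $P_i'$ and $u_{i+1}$.

For $i<t$, let $Y_{i+1}=\Phi(v_iv_i^\top)$ if $i<T$, and $Y_{i+1}=0$ otherwise. Apply \eqref{eq:freed} with $U=\eta\Lambda$ and $V=\gamma'\Lambda^2$. Except with probability $2N\exp(-1/(C\eta p^{10}))$, all partial sums of $Y_{i+1}-\E_iY_{i+1}$ have norm at most $(1-\rho)\epsilon/2$. On this event, if $t<T$, we show by induction that
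\[
\Phi(R_i')\preceq\big(\omega+(1+\rho)\epsilon/2\big)I\qquad(0\le i\le t).
\]
If this holds at an index $i<t$, then $\Phi(P_i')\preceq\Phi(R_i')+h\Lambda^2I\preceq yI$. So \eqref{eq:tan} gives $P_i'-R_i'\preceq hP_i'^2\preceq\E_iv_iv_i^\top$, and hence
\[
\Phi(R_{i+1}')-\Phi(R_i')\preceq\E_iY_{i+1}-Y_{i+1}.
\]
Summing these inequalities from index $0$ closes the induction. Since $R_t'=R_t$, a union bound over $t$ and \eqref{eq:H} prove \eqref{eq:up}.

\emph{Step 2: large eigenvalues contribute little.} Write $\ell=\ell_t$, and keep $s$ and $\omega$ as above. For an integer $L$, put $\lambda_j=1+1/a_0+j/L$ for $1\le j\le L$. Then $1\le\ell+\lambda_j\le C_1$ for a constant $C_1$. Consider
\[
f(x)=\frac1{x-\ell}\Big(1-\prod_{j=1}^L\frac{\ell+\lambda_j}{x+\lambda_j}\Big)=\sum_{j=1}^L\frac{c_j}{x+\lambda_j},\qquad c_j=\prod_{i\ne j}\frac{\ell+\lambda_i}{\lambda_i-\lambda_j}.
\]
The coefficients satisfy $\sum_j|c_j|\le(2C_1L)^{L-1}/(L-1)!\le(2eC_1)^L$. For $x>\ell$ we have $f(x)\le1/(x-\ell)$ and $f(x)\le\sum_j1/(x+\lambda_j)\le L$. On the support of $\nu_s$, each factor in the product is at most $q=C_1/(C_1+\kappa)<1$, so $\int f\,d\nu_s\ge\omega-a_0q^L$.

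Choose $L=O(\log\log N)$ with $a_0q^L\le\epsilon$. By \eqref{eq:H}, $2\eta^{1/4}(2eC_1)^L\le\epsilon$. Lemma~\ref{lem:res} and a union bound over $t$ and $j$ show that, with high probability, $\Phi(f(G_t))\succeq(\omega-2\epsilon)I$ for all $t\le K$. For $t<T$ we have $(R_t-LI)_+\preceq R_t-f(G_t)$, where the subscript denotes the positive part. Moreover, $P_t$ commutes with $R_t$ and exceeds it by at most $\epsilon I$. Together with \eqref{eq:up}, this shows that with high probability, for all $t\le K$ with $t<T$,
\begin{equation}\label{eq:good}
\Phi(P_t)\preceq(a_0+2\epsilon)I,\qquad\Phi\big((P_t-LI)_+\big)\preceq4\epsilon I .
\end{equation}

\emph{Step 3: the barrier is not reached.} Let $T'$ be the first $t$ at which $t=K$, or $t=T$, or \eqref{eq:good} fails. This is a stopping time. Fix $t<T'$, and write $P=P_t$ and $u=u_{t+1}$. Moving the barrier costs
\begin{equation}\label{eq:shift}
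\tr P^p-\tr R_t^p\le\frac{p\,\tr P^{p+1}}{N(1+a)} .
\end{equation}
For $0\le x\le1$, let $P(x)=P-xvv^\top\succ0$. By H\"older's inequality,
\[
\frac{d^2}{dx^2}\tr P(x)^p=p\sum_{j=0}^{p-2}\big(v^\top P(x)^jv\big)\big(v^\top P(x)^{p-2-j}v\big)\le p^2\|v\|^2\,v^\top P(x)^{p-2}v .
\]
The same differentiation shows that $v^\top P(x)^{p-2}v$ is nonincreasing in $x$. Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\tr R_{t+1}^p\le\tr P^p-p\,v^\top P^{p-1}v+\frac{p^2}2(u^\top P^2u)(u^\top P^pu).
\end{equation}
If $0\le x\le x'$, then $x^2\le4L^2+2(x-L)_+x'$. Hence for all $x,x'\ge0$,
\[
x^2x'^p\le\min\{x,x'\}^2\max\{x,x'\}^p\le4L^2(x^p+x'^p)+2(x-L)_+x'^{p+1}+2(x'-L)_+x^{p+1}.
\]
Integrating both variables against the spectral measure of $P$ at the unit vector $u$ gives
\[
(u^\top P^2u)(u^\top P^pu)\le8L^2\,u^\top P^pu+4\big(u^\top(P-LI)_+u\big)\big(u^\top P^{p+1}u\big).
\]
By the definition of $\Phi$ and \eqref{eq:good}, the conditional mean of the right side is at most $(8L^2\tr P^p+16\epsilon\tr P^{p+1})/N$. Combining this with \eqref{eq:tan}, \eqref{eq:shift} and \eqref{eq:taylor}, we find
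\[
\E_t\tr R_{t+1}^p-\tr R_t^p\le\frac pN\Big[\Big(\frac1{1+a}-\frac1{1+a_0+2\epsilon}+8p\epsilon\Big)\tr P^{p+1}+4pL^2\tr P^p\Big].
\]
Since $a_0<a$ and $p\epsilon\to0$, the coefficient of $\tr P^{p+1}$ in the bracket is at most $-\sigma$ for a constant $\sigma>0$. Only eigenvalues below $x_0=4pL^2/\sigma$ contribute positively, so the right side is at most $4p^2L^2x_0^p$. Summing up to $T'$ gives
\[
\E\tr R_{T'}^p\le Na_0^p+4Kp^2L^2x_0^p\le N^2x_0^p .
\]
Thus $\Pb[T'=T]\le N^2(2x_0/\Lambda)^p$, which tends to zero because $x_0/\Lambda\to0$ and $p\ge\log N$. By Step 2, $T'=K<T$ with high probability.
\end{proof}

\subsubsection{The least squares error}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b) and (c)]
It suffices to treat an arbitrary sequence of vectors $b$, normalized so that $\|r\|=1$. Put $\xi_i=r_{m_i}/\sqrt{\tau_{m_i}}$. Then $\E\xi_i^2=1/N$, and $\E\xi_iu_i=0$ because $Q^\top r=0$. Define
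\[
\mathcal L(\lambda)=\min_z\Big\{\sum_{i\le K}(\xi_i-u_i^\top z)^2+\lambda\|z\|^2\Big\},
\]
and let $Z(\lambda)=(G_K+\lambda I)^{-1}\sum_i\xi_iu_i$ be the minimizer. If $G_K$ is invertible, then $\|A\tilde x-b\|^2=1+\|Z(0)\|^2$. On $(0,\infty)$ the function $\mathcal L$ is concave, and
\begin{equation}\label{eq:L}
\mathcal L'(\lambda)=\|Z(\lambda)\|^2\le\frac1\lambda\sum_i\xi_i^2,\qquad\mathcal L(\lambda)=\sum_i\xi_i\big(\xi_i-u_i^\top Z(\lambda)\big).
\end{equation}

Fix $\lambda>0$ and put $\omega=\omega_\gamma(-\lambda)$. Let $Z_-$ be the minimizer for the first $K-1$ samples, and write $(\xi,u)=(\xi_K,u_K)$ and $g=u^\top(G_{K-1}+\lambda I)^{-1}u$. Exchangeability and Sherman--Morrison give
\[
\E\mathcal L(\lambda)=K\,\E\frac{\xi(\xi-u^\top Z_-)}{1+g}.
\]
Lemma~\ref{lem:res}, applied conditionally on $m_K$, shows that $\E[\xi^2(g-\omega)^2]=o(1/N)$. Also $\E(\xi-u^\top Z_-)^2=(1+\E\|Z_-\|^2)/N=O(1/N)$. By Cauchy--Schwarz, replacing $g$ by $\omega$ causes an error $o(1)$. Hence
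\[
\E\mathcal L(\lambda)\to F(\lambda)=\frac\gamma{1+\omega_\gamma(-\lambda)} .
\]
Pointwise convergence of concave functions to a differentiable limit implies convergence of the derivatives. So $\E\|Z(\lambda)\|^2\to F'(\lambda)$. Differentiating \eqref{eq:mp},
\[
F'(\lambda)=\frac{\gamma\omega^2}{(1+\omega)^2-\gamma\omega^2}\longrightarrow\frac1{\gamma-1}\qquad(\lambda\downarrow0).
\]

Let $\Omega=\{\lambda_{\min}(G_K)\ge e_\gamma/2\}$. By (a), $\Pb[\Omega]\to1$. On $\Omega$,
\begin{equation}\label{eq:sand}
\|Z(\lambda)\|\le\|Z(0)\|\le(1+2\lambda/e_\gamma)\|Z(\lambda)\| .
\end{equation}
Since $G_K\succeq G_{K-1}$, and $G_{K-1}$ is independent of $\xi_K$, \eqref{eq:L} and (a) give
\[
\E\big[1_{\Omega^c}\|Z(\lambda)\|^2\big]\le\frac K\lambda\E[\xi_K^21_{\Omega^c}]\le\frac K{N\lambda}\Pb\big[\lambda_{\min}(G_{K-1})<e_\gamma/2\big]\to0 .
\]
Letting $N\to\infty$ and then $\lambda\downarrow0$ in \eqref{eq:sand}, we get $\E[1_\Omega\|Z(0)\|^2]\to1/(\gamma-1)$. This proves (b).

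For (c), put $\chi=\sum_mr_m^4/\tau_m=N\E\xi^4=o(1)$. Adding the last sample increases the minimum by an amount between $0$ and $(\xi-u^\top Z_-)^2$. Efron--Stein gives
\[
\Var\mathcal L(\lambda)\le K\,\E(\xi-u^\top Z_-)^4\le\frac{8K}N\big(\chi+\eta\,\E\|Z_-\|^4\big)\to0,
\]
because $\lambda^2\E\|Z_-\|^4\le\E(\sum_i\xi_i^2)^2\le(K/N)^2+\chi K/N$. Thus $\mathcal L(\lambda)\to F(\lambda)$ in probability for each $\lambda>0$. Bounding $\mathcal L'$ by difference quotients shows that $\|Z(\lambda)\|^2\to F'(\lambda)$ in probability. Now \eqref{eq:sand} proves (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Put $y_i=q_{m_i}/\sqrt{\pi_{m_i}}$, so that $\E y_iy_i^\top\preceq I$. Fix $\lambda>0$, and let $W_t=\lambda NI+\sum_{i\le t}y_iy_i^\top$ and $x=\E\tr W_{K-1}^{-1}$. The variables $g_i=y_i^\top(W_K-y_iy_i^\top)^{-1}y_i$ have mean at most $x$, and
\[
N=\lambda N\tr W_K^{-1}+\sum_i\frac{g_i}{1+g_i}.
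\]
Jensen's inequality gives $1\le\lambda x+(K/N)x/(1+x)$, so $x\ge\omega_{K/N}(-\lambda)$ by \eqref{eq:mp}. The last sample changes the trace by at most $1/(\lambda N)$, and the trace is at most $1/\lambda$. Hence
\[
\E[\tr W_K^{-1}\mid\Omega]\ge\omega_\gamma(-\lambda)-o(1).
\]

On $\Omega$ we have $A\tilde x=QHb$, where $HQ=I$ and only the sampled columns of $H$ are nonzero. Choose $b_m=\pm\sqrt{\pi_m}$ with independent uniform signs. The Gauss--Markov theorem gives
\[
\E_b\|Hb\|^2\ge\tr\Big(\sum_{m\in\{m_1,\dots,m_K\}}\frac{q_mq_m^\top}{\pi_m}\Big)^{-1}\ge\tr W_K^{-1}.
\]
On the other hand, $\E_b\|Q^\top b\|^2=\sum_m\pi_m\tau_m\le\eta\to0$. By the triangle inequality in $L^2$, the excess $\|A\tilde x-b\|^2-\|Ax^*-b\|^2=\|Hb-Q^\top b\|^2$ has mean at least $\omega_\gamma(-\lambda)-o(1)$, over the signs and the sample conditioned on $\Omega$. Some fixed $b$ does at least as badly. It lies outside the range of $A$, since otherwise its excess would vanish, and $\|Ax^*-b\|\le\|b\|=1$. Letting $\lambda\downarrow0$ completes the proof.
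\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A fixed factor}

\begin{corollary}\label{cor:fixed}
Let all factors equal one fixed matrix $A^{(1)}$ of full column rank, with $n\ge2$ columns and no zero in its first column. Conclusions (a)--(c) hold along every sequence of lower sets with $N\to\infty$ if and only if $\eta(A^{(1)}_{:,1:j})<1$ for $2\le j\le n$.
\end{corollary}

\begin{proof}
If the condition holds, the factor is $B$-regular for some $B$, and Theorem~\ref{thm:main} applies by \eqref{eq:Delta}. If it fails for some $j$, there is a unit vector $v$ parallel or orthogonal to every row of $Q^{(1)}_{:,1:j}$. Take $\J=[j]^D$. Every row of $Q$ is parallel or orthogonal to $v^{\otimes D}$, and the parallel rows have total leverage $\|Qv^{\otimes D}\|^2=1$. They are all missed with probability $(1-1/N)^K\to e^{-\gamma}$, and then $SQ$ is rank deficient.
\end{proof}

Consider a degree-ordered basis of the polynomials of degree less than $n$, on $M_1$ distinct nodes with positive weights. The condition then holds exactly when $M_1>n$. Indeed, for $j\ge2$ no two rows are parallel, so $\eta=1$ means that a nonzero polynomial of degree less than $j$ vanishes at all nodes but one. Thus one extra node per coordinate suffices. The exceptional case is that of square factors, where the authors of \cite{M} observed that sampling from the full tensor product reduces to uniform sampling.

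\subsection{Legendre polynomials of growing degree}

Let $x_y$ and $w_y$ be the nodes and weights of the $M_d$-point Gauss--Legendre rule, with weights summing to one. The \emph{Legendre factor} has entries $\sqrt{w_y}\,P_{k-1}(x_y)$ for $k\le N_d$, where $P_k$ now denotes the Legendre polynomial of degree $k$. For this factor $\varphi_k=\sqrt{2k-1}\,P_{k-1}$.

\begin{proposition}\label{prop:leg}
There are absolute constants $C_0$ and $B$ such that every Legendre factor with $M_d\ge C_0N_d$ is $B$-regular.
\end{proposition}

\begin{proof}
We use the following classical facts \cite{Sz,Ne}. First, $|P_k|\le1$ on $[-1,1]$ and $w_y=1/\Kc_{M_d}(x_y)$. Second, the angles $\arccos x_y$ divide $[0,\pi]$ into intervals of length at most $2\pi/M_d$. Third, with absolute implied constants,
\begin{equation}\label{eq:chr}
\Kc_j(\cos\vartheta)\asymp\frac j{\sin\vartheta+1/j}\qquad(j\ge1,\ 0\le\vartheta\le\pi).
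\end{equation}
In particular $cj\le\Kc_j\le j^2$, which is (R2).

The Christoffel--Darboux formula reads $\Kc_{k+1}=(k+1)(P_{k+1}'P_k-P_k'P_{k+1})$. Substituting $P_{k+1}'=(k+1)P_k+xP_k'$ and $(k+1)P_{k+1}=(k+1)xP_k-(1-x^2)P_k'$ gives
\[
\Kc_{k+1}=(k+1)^2P_k^2+(1-x^2)P_k'^2 .
\]
It follows that $\sum_{k\le j}\big(\frac d{d\vartheta}\varphi_k(\cos\vartheta)\big)^2\le j^2\Kc_j$. The unit vector $(\varphi_k)_{k\le j}/\sqrt{\Kc_j}$ therefore has speed at most $j$ as a function of $\vartheta$.

Let $2\le j\le N_d$, let $f=\sum_{k\le j}a_k\varphi_k$ with $\|a\|=1$, and put $h=f^2/\Kc_j\in[0,1]$. By the speed bound, $h$ is $2j$-Lipschitz in $\vartheta$. The leverage scores of the first $j$ columns are $\tau_y=\Kc_j(x_y)/\Kc_{M_d}(x_y)$, and
\[
\sum_y\tau_y=j,\qquad\sum_y\tau_yh(x_y)=1,\qquad\E[f^4/\Kc_j]=\sum_y\tau_yh(x_y)^2 .
\]
In particular $\min h\le1/2$. If $\max h\le3/4$, the last sum is at most $3/4$. Otherwise $1/2\le h\le3/4$ on an interval of angles of length at least $1/(8j)$. For large $C_0$, the middle half of this interval contains at least $cM_d/j$ nodes. Each is at angular distance at least $1/(32j)$ from $0$ and $\pi$, so $\tau_y\ge c'j/M_d$ by \eqref{eq:chr}. Therefore
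\[
1-\E[f^4/\Kc_j]=\sum_y\tau_yh(x_y)\big(1-h(x_y)\big)\ge\tfrac3{16}cc',
\]
which proves (R1).
\end{proof}

\begin{corollary}
For Legendre factors with $M_d\ge C_0N_d$, conclusions (a)--(c) hold as $N\to\infty$ in each of the following cases:
\begin{enumerate}
\item[(i)] arbitrary lower sets with $\log\max_dN_d=o(\log N/\log\log N)$;
\item[(ii)] total degree sets $\{\alpha:\sum_d(\alpha_d-1)\le k\}$ of any order $k$, with $D/\log\log N\to\infty$;
\item[(iii)] hyperbolic crosses $\{\alpha:\prod_d\alpha_d\le k+1\}$ with $D\ge C\log(k+1)$, for an absolute constant $C$.
\end{enumerate}
\end{corollary}

\begin{proof}
Case (i) follows from \eqref{eq:Delta}. In case (ii), $N=\binom{k+D}D$, and \eqref{eq:Delta} applies with $n=k+1$. If $k\ge D^2$, then $N\ge(1+k/D)^D\ge n^{D/2}$, so $\Delta_\delta\ge\delta D/2$. If $k<D^2$, then $N\ge2^{\min\{k,D\}}\ge2^{\sqrt k}$, so $\log n=O(\log\log N)$. Either way $\Delta_\delta/\log\log N\to\infty$. In case (iii), let $j=\lfloor\log_2(k+1)\rfloor$. If $D\ge4^{1/\delta}j$, then $N^\delta\ge\binom Dj^\delta\ge4^j>k+1$, so $\Delta_\delta=\infty$.
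\end{proof}

\section{Conclusion}

On high-dimensional Kronecker lower subsets with regular factors, the independent sampler of \cite{M} needs no logarithmic oversampling. It attains the limiting smallest singular value and least squares error of a Gaussian sketch while reading only $K$ entries of $b$, and no independent row sampler has a smaller limiting worst-case error.

These results are asymptotic, and our constants are too weak to certify a small example. They do not cover a fixed number of variables with growing degree, and they make no claim about the largest singular value. It remains open whether \eqref{eq:H} can be weakened to $\eta\log N\to0$, and what replaces the factor $\gamma/(\gamma-1)$ in fixed dimension.

\end{document}
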